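# Certifying Total Variation Distance Beyond the Reach of Classifiers: A Minimax Fidelity Auditor for Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tao, Xu, Wang, Suh and Cheng estimate the total variation (TV) distance between real and synthetic data from the risk of a classifier. Their estimate is a lower bound for every pair of distributions. For Gaussians in $\mathbb R^p$ with noise exponent $\gamma$, they prove the error rate $(d\log n/n)^{(\gamma+1)/(\gamma+2)}$, where $d=(p+1)(p+2)/2$. We construct a lower confidence bound that is also valid for every pair of distributions. Its Gaussian error is $O\big(n^{-1/2}+(d/(n\log d))^{(\gamma+1)/2}\big)$ whenever $\log n$ is at most a small power of $p$. On the standard class with $\gamma=1$, we show that the minimax error among all such confidence bounds is
$$
\frac1{\sqrt n}+\frac{\log(1+d/n)}{\log d},
$$
up to constants, for all $n$ and $p$. A fixed small error $\varepsilon$ therefore takes $d^{1-\Theta(\varepsilon)}$ observations, whereas every classifier needs $\Omega(d)$.

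## 1 Introduction

Let $P$ and $Q$ be the laws of real and synthetic data in $\mathbb R^p$, and suppose that we have $n$ observations from each. Tao et al. [18] train a quadratic classifier $\widehat f$ to separate the samples and report $1-2R(\widehat f)$, where $R$ is the misclassification risk. This quantity never exceeds $\mathrm{TV}(P,Q)$, whatever the two laws are. It is also accurate for Gaussians. Under a low-noise condition with parameters $(C_0,\gamma)$, the main theorem of [18] states that
$$
\mathbb E\{\mathrm{TV}(P,Q)-(1-2R(\widehat f))\}\lesssim C_0^{\frac1{\gamma+2}}\Big(\frac{d\log n}{n}\Big)^{\frac{\gamma+1}{\gamma+2}},\qquad d=\frac{(p+1)(p+2)}2. \tag{1}
$$

The first property matters in an audit. Embeddings of images and text are never exactly Gaussian, and a reported discrepancy should not be an artifact of the model. We ask how far (1) can be improved while this protection is kept.

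A better classifier helps only up to a point: when $\gamma=1$, every classifier has worst-case error at least of order $\min(1,d/n)$. We go below this barrier. Our auditor estimates the performance of a decision rule that is too accurate to be learned from the available data, and it uses the data to check that this estimate is stable. We also prove a matching lower bound. The table gives the rates for $\gamma=1$, fixed $C_0$ and $\mathrm{TV}\le1/2$. It omits the term $n^{-1/2}$, which every method pays once population risks are replaced by data.

| Method | Worst-case error |
|---|---|
| Bound (1) of [18] | $O((d\log n/n)^{2/3})$ |
| Any classifier | $\Omega(\min(1,d/n))$ |
| Our auditor | $O(\log(1+d/n)/\log d)$ |
| Any auditor valid for all distributions | $\Omega(\log(1+d/n)/\log d)$ |

The gain over the best classifier is a factor $\log d$ when $n\ge d$. When $n<d$, it is a polynomial saving in sample size.

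### 1.1 Related Work

Three lines of work are relevant.

**Classification and TV distance for Gaussians.** Cai and Zhang [4] obtain the excess risk $s\log p\,\log^2n/n$ for quadratic discriminant analysis with $s$ active coefficients, under boundedness and margin conditions. They prove it optimal up to logarithms. For $s\asymp d$ this already improves the exponent in (1), so $d/n$ is the benchmark to beat. Learning both Gaussians estimates their distance with error $O(\sqrt{d/n})$ [2], but gives no guarantee outside the model. When the parameters are known, the distance is bounded in [5] and computed in [1].

**Distribution-free confidence bounds.** Michel, Näf and Meinshausen [16] introduced high-probability lower bounds on TV distance based on a learned one-dimensional score. We use their notion of validity. Hore and Barber [8] study confidence bounds for a blurred TV distance. Inouzhe Valdes [10] uses kernel witnesses and records the two-point obstruction at $n^{-1/2}$. Our concern is the optimal dependence on dimension. Requiring soundness for all laws and accuracy for Gaussians parallels testable learning [17], and our Taylor remainder plays the role of the sandwiching polynomials of [7].

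**Estimating a functional without learning the model.** Polynomial approximation followed by unbiased estimation goes back to [14, 3]. It gives optimal TV estimators on finite alphabets [12]. Kong and Valiant [13] estimate the best classification error from sublinear samples, assuming a logistic model with Gaussian covariates. Here the estimate must remain a lower bound when the model fails. Our lower bound adapts moment matching along a hidden direction [6] and the second-moment method [9].

### 1.2 Preliminaries

The data are independent pairs $Z_i=(X_i,Y_i)\sim P\otimes Q$, $i\le n$. Put $\nu=P-Q$ and $\mathrm{TV}=|\nu|(\mathbb R^p)/2$. Classifiers take the value $+1$ for $P$ and $-1$ for $Q$, so $1-2R(f)=\frac12\int f\,d\nu$. All Gaussians are nondegenerate. For a Gaussian pair, let $h^\star=\log(dP/dQ)$ and $\eta=dP/d(P+Q)$. Then
$$
\mathrm{TV}-(1-2R(f))=|\nu|\{f\ne\operatorname{sign}h^\star\}. \tag{2}
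$$
We write $\tilde x=(1,x)\in\mathbb R^{p+1}$, and $[u]_b$ for the truncation of $u$ to $[-b,b]$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Two numbers $\alpha,\bar\tau\in(0,1)$ are fixed throughout. Unspecified constants, including those in $\lesssim$, depend only on them.

## 2 Certified Estimation of Total Variation Distance

In this section $P$ and $Q$ are arbitrary.

### 2.1 Framing the Audit as a Confidence Bound

**Definition 2.1.** A statistic $\widehat{\mathrm{TV}}\in[0,1]$ is a *valid auditor* if $\Pr(\widehat{\mathrm{TV}}\le\mathrm{TV})\ge1-\alpha$ for all Borel probability measures $P,Q$ on $\mathbb R^p$.

Split the data into five folds of $m=\lfloor n/5\rfloor$ pairs. Let $\widehat M_1$ and $\widehat M_2$ be the averages of $\tilde X\tilde X^T$ and $\tilde Y\tilde Y^T$ over fold 1. If $m=0$ or either matrix is singular, report $0$. Otherwise set
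$$
\langle x,z\rangle_j=\tilde x^T\widehat M_j^{-1}\tilde z,\qquad
\widehat\ell_j(x)=-\tfrac12\langle x,x\rangle_j-\tfrac12\log\det\widehat M_j,\qquad \widehat h=\widehat\ell_1-\widehat\ell_2 .
$$
The function $\widehat h$ is the usual plug-in Gaussian log-likelihood ratio. It gives the classifier-based bound
$$
T_0=\frac1{2m}\sum_{\text{fold }5}\{\operatorname{sign}\widehat h(X_i)-\operatorname{sign}\widehat h(Y_i)\}-\sqrt{\frac{\log(3/\alpha)}m}.
$$

### 2.2 Total Variation Distance Lower Bound via Unbiased Polynomials

We improve on $T_0$ in the range
$$
p\ge p_0,\qquad p^{1.98}\le m\le\exp(p^{0.001}), \tag{3}
$$
where $p_0$ is a large constant. Put
$$
\sigma=p/\sqrt m,\qquad L=\log m,\qquad t=8\sigma\sqrt L,\qquad \beta=p^{-0.05},\qquad\Lambda=2p^{0.02}.
$$
Note that $\sigma\le p^{0.01}$ and $L\le p^{0.001}$.

**The score.** Define the one-step correction
$$
\kappa_j(x,z)=\tfrac12\{\langle x,z\rangle_j^2-\langle x,x\rangle_j-\langle z,z\rangle_j+p+1\},
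$$
$$
V(x,Z)=\widehat h(x)+[\kappa_1(x,X)-\kappa_2(x,Y)]_{p^{9/8}}.
$$
Given fold 1, let $\bar h(x)=\mathbb EV(x,Z)$ and $K(x,x')=\operatorname{Cov}(V(x,Z),V(x',Z))$. For Gaussians, the unobserved score $\bar h$ is much closer to $h^\star$ than $\widehat h$ is. Since $\bar h(x)$ is a mean, its powers have unbiased estimators under every $P,Q$.

**Screening.** Let $\tilde h$ and $\tilde K$ be the empirical mean and covariance of $V$ over fold 2. Define
$$
\begin{aligned}
\mathcal B&=\{x:\langle x,x\rangle_1\le2p,\ \langle x,x\rangle_2\le2p\},\\
\mathcal A&=\{x\in\mathcal B:|\tilde h(x)|\le t,\ \tilde K(x,x)\le5p^2\},\\
\mathcal G&=\{x\in\mathcal A:|\tilde K(x,x')|\le p^{7/4}\text{ for every observation }x'\in\mathcal A\text{ of fold 3}\}.
\end{aligned}
$$
Outside $\mathcal G$ we use a hard label $f$. It equals $\operatorname{sign}\tilde h$ on $\mathcal B$, equals $-1$ where $\langle x,x\rangle_1>2p$, and equals $+1$ elsewhere.

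**The polynomials.** Let $s(u)=c\int_0^u(\sin(v/4)/v)^4dv$, normalized by $s(\infty)=1$. The probability density $s'/2$ has Fourier transform supported in $[-1,1]$. By Fourier inversion and direct integration,
$$
\|s^{(j)}\|_\infty\le1\quad(j\ge0),\qquad |s(u)-\operatorname{sign}u|\lesssim(1+|u|)^{-3}. \tag{4}
$$
We expand $s$ around a center $h_0(x)$. Let $N_0$ be obtained from $\widehat M_1^{1/2}\widehat M_2^{-1}\widehat M_1^{1/2}-I$ by soft-thresholding its eigenvalues at $p^{-1/4}$, and put
$$
g_0(x)=\tfrac12\{\tilde x^T\widehat M_1^{-1/2}N_0\widehat M_1^{-1/2}\tilde x-\operatorname{tr}N_0\},\qquad h_0=[g_0]_{2t}.
$$
For a frequency $\omega>0$ and an even degree $k$, define
$$
F_x(u)=\sum_{j<k}s^{(j)}(\omega h_0(x))\frac{\{\omega(u-h_0(x))\}^j}{j!},\qquad H_x(u)=\frac{\{\omega(u-h_0(x))\}^k}{k!}.
$$
Taylor's theorem and (4) give
$$
|F_x^{(j)}(u)-\omega^js^{(j)}(\omega u)|\le|H_x^{(j)}(u)|,\qquad0\le j<k. \tag{5}
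$$
Form $\widehat F(x)$ and $\widehat H(x)$ by replacing each monomial $u^j$ with the average of $\prod_{i\in I}V(x,Z_i)$ over all $j$-subsets $I$ of fold 4. These averages are normalized elementary symmetric polynomials, so they take $O(mk)$ operations to compute.

**The statistic.** Put $(\widehat S,\widehat D)=((1-\beta)\widehat F,\widehat H)$ on $\mathcal G$, and $(\widehat S,\widehat D)=(f,0)$ elsewhere. Let $m\widehat\pi$ be the number of the $2m$ observations of fold 5 that lie in $\mathcal G$. With $C_\alpha$ a large constant, set
$$
W=\frac1{2m}\sum_{\text{fold }5}\{\widehat S(X_i)-\widehat S(Y_i)-\widehat D(X_i)-\widehat D(Y_i)\},\qquad
T=W-\beta\Gamma-C_\alpha\sqrt{\frac{1+\Lambda^2\widehat\pi}m}.
$$
We use two choices of $(\omega,k,\Gamma)$.

1. The statistic $T_1$ uses $\omega=\sqrt{\log p}/(20\sigma)$, $k=2\lceil10L\rceil$ and $\Gamma=1/m$.
2. The statistic $T_2$ uses the largest even $k\le10^{-8}\log p/\log(1+\sigma^2)$, with $\omega=c_*\sqrt k$ and $\Gamma=p^{0.02}$. Here $c_*\in(0,1]$ is a small constant depending on $\bar\tau$. We use $T_2$ only if $\sigma>1$ and $k\ge2$.

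Our auditor $\widehat{\mathrm{TV}}$ is the largest of the available statistics $T_0,T_1,T_2$, truncated to $[0,1]$. Outside the range (3), only $T_0$ is available.

**Lemma 2.2.** *Assume (3), and take either choice of $(\omega,k,\Gamma)$. There is a set $\mathcal G^\circ\subset\mathcal G$, determined by $P$, $Q$ and folds 1–3, with the following properties.*

*(i) For every $x$, $\Pr(x\in\mathcal G\setminus\mathcal G^\circ\mid\text{fold }1)\le m^{-3}$. On $\mathcal G^\circ$ we have $|\bar h(x)|\le2t$ and $0\le H_x(\bar h(x))\le\Gamma$.*

*(ii) Define $W^\circ$ as $W$ with $\mathcal G^\circ$ in place of $\mathcal G$, and put $w=|\nu|(\mathcal G^\circ)$ and $\pi=(P+Q)(\mathcal G^\circ)$. Given folds 1–3, the mean $\theta$ and standard deviation of $W^\circ$ satisfy*
$$
\theta\le\mathrm{TV}-\frac{\beta w}2,\qquad \operatorname{sd}(W^\circ)\lesssim\beta^2(w+\Gamma)+\sqrt{\frac{1+\Lambda^2\pi}m}. \tag{6}
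$$

The mass $w$ is unknown, but we do not need to estimate it. Shrinking by $1-\beta$ lowers the mean by order $\beta w$, which dominates the fluctuation $\beta^2w$.

**Theorem 2.3.** *For all $n$ and $p$, $\widehat{\mathrm{TV}}$ is a valid auditor.*

## 3 Optimal Certification of Total Variation Distance

We measure accuracy under the condition used in [18].

**Assumption 3.1 (Low-Noise Condition).** For some $\gamma\in[0,1]$ and $C_0\ge1$, we have $\frac{P+Q}2\{|\eta-\frac12|\le u\}\le C_0u^\gamma$ for all $u>0$.

Every pair satisfies this with $(C_0,\gamma)=(1,0)$. Exponents $\gamma>1$ cannot occur for distinct Gaussians, because $h^\star$ is locally Lipschitz and changes sign.

### 3.1 Multivariate Gaussian Distribution

Two lemmas describe the score and the center. Put $\mathcal B_0=\mathcal B\cap\{|h^\star|\le p^{0.03}\}$.

**Lemma 3.2.** *Let $P,Q$ be Gaussian and assume (3). With probability at least $1-m^{-3}$ over fold 1, the following hold.*

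*(i) $P\{\langle x,x\rangle_1>2p\}+Q\{\langle x,x\rangle_2>2p\}\le m^{-3}$.*

*(ii) On $\mathcal B$, $K(x,x)\le4.5p^2$ and $|\bar h-h^\star|\lesssim p^{0.02}$.*

*(iii) $(P+Q)\{x\in\mathcal B_0:|\bar h(x)-h^\star(x)|>\sigma p^{-1/5}\}\le m^{-3}$.*

*(iv) For every $x'\in\mathcal B$, $(P+Q)\{x\in\mathcal B_0:|K(x,x')|>p^{7/4}/2\}\le m^{-4}$.*

**Lemma 3.3.** *If also $\mathrm{TV}\le\bar\tau$, then with probability at least $1-m^{-3}$ over fold 1, $\|h^\star-g_0\|_{L^k(P+Q)}\lesssim\sqrt k$ for all $2\le k\le\log p$.*

**Theorem 3.4 (Main theorem).** *Let $P,Q$ be Gaussians satisfying Assumption 3.1. The valid auditor of Section 2 satisfies*
$$
\mathbb E\,|\mathrm{TV}-\widehat{\mathrm{TV}}|\lesssim\frac1{\sqrt n}+C_0\,r_{n,d}^{(\gamma+1)/2} \tag{7}
$$
*with each of the following choices:*

*(a) $r_{n,d}=d/n$, for all $n$ and $p$;*

*(b) $r_{n,d}=d/(n\log d)$, if $\log n\le p^{0.001}$;*

*(c) $r_{n,d}=\log(1+d/n)/\log d$, if $\log n\le p^{0.001}$ and $\mathrm{TV}\le\bar\tau$.*

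The auditor does not know $C_0$ or $\gamma$, and the constants do not depend on the means or covariances. Part (a) is a plug-in bound of the kind studied in [4], included to cover all sample sizes. Parts (b) and (c) are the contribution. We note three consequences.

1. The exponent $(\gamma+1)/(\gamma+2)$ in (1) becomes $(\gamma+1)/2$, and the factor $\log n$ in the numerator is replaced by $\log d$ in the denominator. Nothing is lost in $C_0$, since (7) also holds with $(C_0,\gamma)=(1,0)$ and
$$\min\{r^{1/2},C_0r^{(\gamma+1)/2}\}\le C_0^{1/(\gamma+2)}r^{(\gamma+1)/(\gamma+2)}.$$
2. With $\gamma=0$, the auditor is consistent uniformly over all Gaussian pairs as soon as $n\gg d/\log d$.
3. For any fixed $A$, the condition on $\log n$ may be replaced by $n\le p^A$, with constants depending on $A$. Part (a) covers the finitely many exceptional $p$.

The term $n^{-1/2}$ is absent from (1) because (1) involves the population risk $R(\widehat f)$. The next theorem shows that a valid auditor cannot avoid it.

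### 3.2 Matching Lower Bounds

Let $\Theta(C_0)$ be the set of Gaussian pairs with $\mathrm{TV}\le1/2$ that satisfy Assumption 3.1 with $\gamma=1$.

**Theorem 3.5.** *Let $C_0\ge16$.*

*(a) For all $n$ and $p$, every valid auditor $\widetilde{\mathrm{TV}}$ satisfies*
$$
\sup_{\Theta(C_0)}\mathbb E(\mathrm{TV}-\widetilde{\mathrm{TV}})_+\gtrsim\min\Big\{\frac1{C_0},\ \frac1{\sqrt n}+\frac{\log(1+C_0^2d/n)}{C_0\log d}\Big\}.
$$

*(b) For $p\ge p_0$, every classifier $\widehat f$ trained on the data satisfies*
$$
\sup_{\Theta(C_0)}\mathbb E\{\mathrm{TV}-(1-2R(\widehat f))\}\gtrsim\min\Big\{\frac1{C_0},\frac{C_0d}n\Big\}.
$$

Part (b) is a dense analogue of the lower bounds in [4]. We include it so that auditors and classifiers are compared on the same class.

**Corollary 3.6.** *For fixed $C_0\ge16$ and all $n,p$,*
$$
\inf_{\widetilde{\mathrm{TV}}\text{ valid}}\ \sup_{\Theta(C_0)}\mathbb E|\mathrm{TV}-\widetilde{\mathrm{TV}}|\asymp\frac1{\sqrt n}+\frac{\log(1+d/n)}{\log d},
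$$
*with constants depending on $\alpha$ and $C_0$. If $C_0^2d\le n\le\exp(p^{0.001})$, the minimax error is of order $n^{-1/2}+C_0d/(n\log d)$, with constants depending only on $\alpha$.*

*Proof.* Combine Theorem 3.4 for $\bar\tau=1/2$ with Theorem 3.5(a). If $\log n>p^{0.001}$, then $d/n\lesssim n^{-1/2}$, so Theorem 3.4(a) suffices for the first claim. ∎

## 4 Conclusion

A lower bound on TV distance can be valid for all distributions and still be more accurate on Gaussians than the bound given by any trained classifier. For a fixed small error $\varepsilon$ on $\Theta(C_0)$, the optimal sample size is $d^{1-\Theta(\varepsilon)}$.

Our results concern rates. The constants, especially $p_0$, are very large, and we make no claim about practical performance. The lower bound applies to valid auditors, not to estimators that may trust the Gaussian model. We have not determined the sharp dependence on a growing $C_0$ outside the range in Corollary 3.6, nor whether Theorem 3.4(c) needs the restriction $\mathrm{TV}\le\bar\tau$.

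## References

[1] A. Bhattacharyya, W. Feng, P. Srivastava. Approximating the total variation distance between Gaussians. arXiv:2503.11099.

[2] A. Bhattacharyya, S. Gayen, K. S. Meel, N. V. Vinodchandran. Efficient distance approximation for structured high-dimensional distributions via learning. arXiv:2002.05378.

[3] T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[4] T. T. Cai, L. Zhang. A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. arXiv:1912.02872.

[5] L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

[6] I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

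[7] A. Gollakota, A. R. Klivans, P. K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*, 2023.

[8] R. Hore, R. F. Barber. Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862.

[9] Yu. I. Ingster, I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[10] H. Inouzhe Valdes. Certifying total-variation contamination by betting on trimmed kernel witnesses. arXiv:2611.33039.

[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[12] J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory*, 2018.

[13] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[14] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

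[15] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

[16] L. Michel, J. Näf, N. Meinshausen. High probability lower bounds for the total variation distance. arXiv:2005.06006.

[17] R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. *STOC*, 2023.

[18] L. Tao, S. Xu, C.-H. Wang, N. Suh, G. Cheng. Discriminative estimation of total variation distance: a fidelity auditor for generative data. arXiv:2405.15337.

[19] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

## Appendix A. Proof of Lemmas

We enlarge $p_0$ without comment and use the following standard facts. In (F2) and (F3), $z,z_1,\dots,z_m$ are independent standard Gaussian vectors in $\mathbb R^p$.

**(F1)** A polynomial $G$ of degree $j\le4$ in Gaussian variables satisfies $\|G\|_4\lesssim\|G\|_2$ and $\Pr(|G-\mathbb EG|>u\operatorname{sd}G)\le Ce^{-cu^{2/j}}$ [11, Chapters 5 and 6].

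**(F2)** Let $\Delta=m^{-1}\sum_i\tilde z_i\tilde z_i^T-I$ and $v=(\sqrt p+u)/\sqrt m$. Then $\|\Delta\|\le C\max(v,v^2)$ with probability at least $1-2e^{-u^2}$ [19, Theorem 5.39].

**(F3)** For symmetric $J,J'$ indexed from $0$,
$$\operatorname{Cov}(\tilde z^TJ\tilde z,\tilde z^TJ'\tilde z)=2\operatorname{tr}(JJ')-2J_{00}J'_{00}.$$
Also $\|\tilde z^TJ\tilde z-\operatorname{tr}J\|_k\lesssim\sqrt k\|J\|_F+k\|J\|$, by the Hanson–Wright inequality.

**(F4)** A Haar orthogonal matrix $O$ satisfies $\Pr(|\operatorname{tr}O|>u)\le Ce^{-cu^2}$. This is concentration of measure on the two components of the orthogonal group [15, Chapter 5].

### A.1 Proof of Lemma 2.2

Condition on fold 1 throughout.

**Step 1: Defining $\mathcal G^\circ$.** The random part of $V$ is bounded by $p^{9/8}$, and $p^{9/4}\sqrt{L/m}=o(p^{3/2})$. For fixed $x,x'$, the inequalities of Hoeffding and Bernstein therefore give
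$$
\begin{aligned}
&\Pr(|\tilde K(x,x')-K(x,x')|>p^{3/2})\le m^{-5},\\
&\Pr(|\tilde h(x)-\bar h(x)|>t)\le2m^{-5}\quad\text{if }K(x,x)\le6p^2 .
\end{aligned}\tag{8}
$$
Let $\mathcal G^\circ$ consist of the $x\in\mathcal G$ for which
$$
K(x,x)\le6p^2,\qquad|\bar h(x)|\le2t,\qquad(P+Q)\{x'\in\mathcal A:|K(x,x')|>2p^{7/4}\}\le6L/m. \tag{9}
$$
By (8), a fixed $x$ lies in $\mathcal A$ and violates one of the first two conditions with probability at most $3m^{-5}$. If $x\in\mathcal G$ violates the third, one of two events occurs.

- The set $\{x':|\tilde K(x,x')-K(x,x')|>p^{3/2}\}$ has $(P+Q)$-mass above $L/m$. By (8) and Markov's inequality, this has probability at most $2m^{-4}$.
- The set $\{x'\in\mathcal A:|\tilde K(x,x')|>p^{7/4}\}$ has mass above $5L/m$ but contains no observation of fold 3. This has probability at most $e^{-5L}=m^{-5}$.

Hence $\Pr(x\in\mathcal G\setminus\mathcal G^\circ)\le m^{-3}$.

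**Step 2: Bounding the polynomials.** For $x\in\mathcal G^\circ$ and a polynomial $G$, put
$$
\|G\|_x^2=\sum_{j\ge0}G^{(j)}(\bar h(x))^2\frac{(12\sigma^2)^j}{j!}.
$$
Since $|\bar h(x)-h_0(x)|\le4t$, for every $v>0$ we have
$$
\|H_x\|_x^2\le\sum_{j=0}^k\frac{(12\omega^2\sigma^2)^j}{j!}\Big(\frac{(4\omega t)^{k-j}}{(k-j)!}\Big)^2\le v^{-2k}\exp(12\omega^2\sigma^2v^2+8\omega tv).
$$
Substitute $v=y/(\omega\sigma)$, and use (4) and (5) for $F_x$. This gives
$$
\|H_x\|_x\le\Big(\frac{\omega\sigma}y\Big)^ke^{6y^2+32y\sqrt L},\qquad
\|F_x\|_x\le\|H_x\|_x+\Big(\sum_{j<k}\frac{(12\omega^2\sigma^2)^j}{j!}\Big)^{1/2}.
$$
For $T_1$, take $y=\sqrt L$. The first bound is at most $20^{-20L}e^{38L}\le1/m$. The last square root is at most $e^{6\omega^2\sigma^2}=p^{0.015}$.

For $T_2$, take $y=\sqrt k$. Here $\sigma>1$, so $L\le2\log p$. The first bound and the last square root are both at most $\sigma^k\exp(6k+32\sqrt{2k\log p})\le p^{0.02}$.

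In both cases,
$$
\|H_x\|_x\le\Gamma,\qquad\|F_x\|_x\le\Lambda. \tag{10}
$$
Since $k$ is even, this completes (i).

**Step 3: Computing covariances.** Let $U_j(x)$ be the average of $\prod_{i\in I}\{V(x,Z_i)-\bar h(x)\}$ over the $j$-subsets $I$ of fold 4. Expanding the products in the definition of $\widehat F$ gives
$$
\widehat F(x)=\sum_j\frac{F_x^{(j)}(\bar h(x))}{j!}U_j(x),\qquad
\mathbb EU_j(x)U_l(x')=1_{\{j=l\}}\binom mj^{-1}K(x,x')^j .
$$
In particular, $\mathbb E\widehat F(x)=F_x(\bar h(x))$. We have $j!\binom mj\ge(m/2)^j$ for $j\le k\le m/2$. Hence (10) and Cauchy–Schwarz give, for $x,x'\in\mathcal G^\circ$,
$$
\mathbb E\widehat F(x)^2\le\Lambda^2,\qquad|\operatorname{Cov}(\widehat F(x),\widehat F(x'))|\le\Lambda^2\frac{|K(x,x')|}{6p^2}\le\Lambda^2.
$$
The same statements hold for $\widehat H$, with $\Gamma$ in place of $\Lambda$.

**Step 4: Proving (6).** Condition on folds 1–3. By unbiasedness,
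$$
2\theta=\int_{(\mathcal G^\circ)^c}f\,d\nu+(1-\beta)\int_{\mathcal G^\circ}F_x(\bar h(x))\,d\nu-\int_{\mathcal G^\circ}H_x(\bar h(x))\,d(P+Q). \tag{11}
$$
Since $|F_x|\le1+H_x$ and $|\nu|\le P+Q$, we obtain $\theta\le\mathrm{TV}-\beta w/2$.

Next, split the pairs $(x,x')$ according to whether $|K(x,x')|\le2p^{7/4}$. Step 3 and (9) give
$$
\operatorname{Var}\int_{\mathcal G^\circ}\widehat F\,d\nu\le\Lambda^2\Big(p^{-1/4}w^2+\frac{6Lw}m\Big)\lesssim\Lambda^2\Big(p^{-1/4}w^2+\frac{p^{1/4}L^2}{m^2}\Big)\lesssim\beta^4w^2+\frac1m.
$$
In the same way,
$$\operatorname{Var}\int_{\mathcal G^\circ}\widehat H\,d(P+Q)\lesssim\Gamma^2(p^{-1/4}+L/m)\lesssim\beta^4\Gamma^2.$$
Finally, the variance of $W^\circ$ given folds 1–4 has expectation $O((1+\Lambda^2\pi)/m)$, by the second-moment bounds of Step 3. The law of total variance gives (6). ∎

### A.2 Proof of Lemma 3.2

Write $P_1=P$ and $P_2=Q$. Define $\ell_j$ as $\widehat\ell_j$, with the population matrix $M_j=\mathbb E_{P_j}\tilde x\tilde x^T$ in place of $\widehat M_j$. Then $h^\star=\ell_1-\ell_2$.

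The construction is affine invariant, so for each $j$ separately we may work in coordinates where $P_j=N(0,I)$. Write $\widehat M_j=I+\Delta$ and $\widehat M_j^{-1}=I+E$. By (F2), outside probability $2e^{-p}$,
$$
\|\Delta\|+\|E\|\lesssim\xi:=\sqrt{p/m}=\sigma/\sqrt p\le p^{-0.49}. \tag{12}
$$
Then $|\tilde x|^2\le3p$ on $\mathcal B$, and (i) is a chi-square tail bound.

On $\mathcal B_0$ the two densities differ by a factor at most $\exp(p^{0.03})$. Therefore, for either $j$,
$$
S\subset\mathcal B_0,\quad P_j(S)\le\exp(-p^{0.1})\quad\Longrightarrow\quad(P+Q)(S)\le m^{-5}. \tag{13}
$$

**Step 1: The mean before truncation.** For $z\sim P_j$,
$$\mathbb E\kappa_j(x,z)=\tfrac12\{\tilde x^T(E+E^2)\tilde x-\operatorname{tr}E\}.$$
Hence the error $e_j(x)=\widehat\ell_j(x)+\mathbb E\kappa_j(x,z)-\ell_j(x)$ satisfies, on $\mathcal B$,
$$
e_j(x)=\tfrac12\{\tilde x^TE^2\tilde x+\log\det(I+E)-\operatorname{tr}E\}=\tfrac12\tilde x^T\Delta^2\tilde x-\tfrac14\operatorname{tr}\Delta^2+O(p\xi^3).
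$$
In particular $|e_j|\lesssim\sigma^2$ on $\mathcal B$. Also $p\xi^3\le\sigma p^{-0.48}$.

For $x\sim P_j$, the variable $\tilde x^T\Delta^2\tilde x$ has mean $\operatorname{tr}\Delta^2$ and variance at most $2\|\Delta^2\|_F^2\lesssim\sigma^4/p$. The gradient of $\operatorname{tr}\Delta^2$ in the $i$th observation is a projection of $4\Delta\tilde z_i/m$. The Gaussian Poincaré inequality and (F2) give
$$
\operatorname{Var}(\operatorname{tr}\Delta^2)\le\frac{16}m\,\mathbb E\operatorname{tr}\{\Delta^2(I+\Delta)\}\lesssim\frac{\sigma^4}{p^2}.
$$
Both standard deviations are thus $O(\sigma p^{-0.49})$. Apply (F1) to both variables. Outside probability $\exp(-p^{0.1})$ over fold 1, and outside a set of $P_j$-mass $\exp(-p^{0.1})$, we have on $\mathcal B$
$$
e_j(x)=\tfrac14\mathbb E\operatorname{tr}\Delta^2+O(\sigma p^{-1/4}).
$$
The leading constant depends only on $m$ and $p$, so it cancels in $e_1-e_2$.

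**Step 2: The covariance before truncation.** Up to a term not involving $z$, we have $\kappa_j(x,z)=\frac12\tilde z^TJ_x\tilde z$, where
$$J_x=u_xu_x^T-(I+E),\qquad u_x=(I+E)\tilde x.$$
For $x,x'\in\mathcal B$,
$$
|u_x|^2\le(2+o(1))p,\qquad u_x^Tu_{x'}=\tilde x^T\tilde x'+O(p^{0.51}),\qquad|(J_x)_{00}|\lesssim p^{0.02}.
$$
By (F3), the covariance of $\kappa_j(x,z)$ and $\kappa_j(x',z)$ is $\frac12(u_x^Tu_{x'})^2+O(p)$. For $x=x'$ this is at most $(2+o(1))p^2$. For fixed $x'\in\mathcal B$, we have $|\tilde x^T\tilde x'|\le p^{3/4}$ outside a set of $P_j$-mass $2e^{-c\sqrt p}$, and then the covariance is $O(p^{3/2})$.

**Step 3: The truncation.** For $x\in\mathcal B$, the variable $\kappa_1(x,X)-\kappa_2(x,Y)$ is a quadratic Gaussian polynomial with $L^2$ norm $O(p)$. By (F1), its modulus exceeds $p^{9/8}$ with probability at most $Ce^{-cp^{1/8}}$. By Hölder's inequality, truncation changes its means and covariances by at most $\exp(-p^{0.1})=o(\sigma p^{-1/4})$.

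Up to this error, $\bar h-h^\star=e_1-e_2$, and $K$ is the sum of the two covariances in Step 2. This proves (ii), and (13) gives (iii) and (iv). ∎

### A.3 Proof of Lemma 3.3

Take $P=N(0,I)$ and $Q=N(\mu,\Sigma)$, and let $\lambda_i$ be the eigenvalues of $\Sigma$. The Hellinger affinity is at least $1-\mathrm{TV}$, so
$$
\tfrac14\mu^T(I+\Sigma)^{-1}\mu+\tfrac12\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\le\log\frac1{1-\bar\tau}.
$$
Thus $\lambda_i\asymp1$ and $|\mu|+\|\Sigma-I\|_F\lesssim1$. It follows that $\|M_2^{-1}\|$, $\|M_2-I\|_F$ and the Frobenius norm of $N^\star=M_2^{-1}-I$ are all $O(1)$. Moreover,
$$
h^\star(x)=\tfrac12\{\tilde x^TN^\star\tilde x-\operatorname{tr}N^\star\}+\tfrac12\{\operatorname{tr}N^\star-\log\det(I+N^\star)\},
$$
and the last term is $O(1)$.

On the event (12) for both samples, the matrix that is thresholded lies within $O(\xi)\le p^{-1/4}/2$ of $N^\star$ in operator norm. By Weyl's inequality, each eigenvalue of $N_0$ is at most the corresponding eigenvalue of $N^\star$ in modulus. It vanishes unless the latter has modulus at least $p^{-1/4}/2$. Therefore
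$$
\|N_0\|_F\lesssim1,\qquad\|N_0\|_*\lesssim p^{1/4},\qquad\|N_0-N^\star\|\le2p^{-1/4}.
$$
The matrix $N_1=\widehat M_1^{-1/2}N_0\widehat M_1^{-1/2}$ satisfies $\|N_1-N_0\|_*\lesssim\xi p^{1/4}\le p^{-0.24}$. With $J=N^\star-N_1$, we obtain
$$
h^\star-g_0=\tfrac12(\tilde x^TJ\tilde x-\operatorname{tr}J)+O(1),\qquad\|J\|_F\lesssim1,\quad\|J\|\lesssim p^{-0.24}.
$$
Under $P$, the claim follows from (F3). Under $Q$, write $\tilde x=A\tilde z$ with $AA^T=M_2$. The matrix $A^TJA$ obeys the same norm bounds, and its trace differs from $\operatorname{tr}J$ by $\operatorname{tr}\{J(M_2-I)\}=O(1)$. So (F3) applies again. ∎

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 2.3

Hoeffding's inequality gives $\Pr(T_0>\mathrm{TV})\le\alpha/3$.

Now let $T$ be $T_1$ or $T_2$. By Lemma 2.2(i), $W=W^\circ$ outside probability $2m^{-2}$. By (6) and Chebyshev's inequality, outside probability $\alpha/6$,
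$$
W^\circ\le\mathrm{TV}-\frac{\beta w}2+C\beta^2(w+\Gamma)+C\sqrt{\frac{1+\Lambda^2\pi}m}\le\mathrm{TV}+\beta\Gamma+C\sqrt{\frac{1+\Lambda^2\pi}m}.
$$
If $\pi<L/m$, then $\Lambda^2\pi\le1$. Otherwise, Chernoff's bound gives $\widehat\pi\ge\pi/2$ outside probability $e^{-L/8}$. In both cases $1+\Lambda^2\pi\le2(1+\Lambda^2\widehat\pi)$.

For $C_\alpha$ and $p_0$ large, it follows that $\Pr(T>\mathrm{TV})\le\alpha/3$. A union bound over the three statistics finishes the proof. ∎

### B.2 Proof of Theorem 3.4

We have $|\eta-\frac12|=\frac12\tanh(|h^\star|/2)$ and $|\nu|=\tanh(|h^\star|/2)(P+Q)$. Assumption 3.1 and a dyadic decomposition give, for all $u>0$,
$$
(P+Q)\{|h^\star|\le u\}\lesssim C_0u^\gamma,\qquad\int(1+|h^\star|/u)^{-3}d|\nu|\lesssim C_0u^{1+\gamma}. \tag{14}
$$
The error of the auditor is at most one, so an exceptional event costs at most its probability.

**Step 1: The statistic $T_0$.** We show that its error is $O(m^{-1/2}+C_0\sigma^{1+\gamma})$, with $\sigma=p/\sqrt m$, without assuming (3). We may suppose $m\ge Cp^2$, since otherwise the bound is trivial.

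In the notation of A.2, the event $\Omega$ that $\|\Delta\|\le1/2$ for both samples has probability at least $1-4e^{-cm}$. On $\Omega$,
$$
\widehat\ell_j(x)-\ell_j(x)=\tfrac12(\tilde x^T\Delta\tilde x-\operatorname{tr}\Delta)+O\big((|\tilde x|^2+p)\|\Delta\|^2\big).
$$
Let $q_j(x)$ be the squared Mahalanobis distance from $x$ to the mean of $P_j$, and put $q=\max(p,q_1,q_2)$. By (F1)–(F3), the right side has $L^4$ norm $O(q(x)/\sqrt m)$. By (2) and Markov's inequality, the expected loss of $\operatorname{sign}\widehat h$ on $\Omega$ is at most a constant times
$$
\int\min\Big\{1,\Big(\frac{q}{\sqrt m\,|h^\star|}\Big)^4\Big\}d|\nu| .
$$
The region $q\le20p$ contributes $O(C_0\sigma^{1+\gamma})$ by (14). Since $\min(1,y^4)\le y$, the rest contributes at most
$$
\frac C{\sqrt m}\int_{q>20p}\frac q{1+|h^\star|}\,d(P+Q).
$$
This integral is $O(1)$. Where $|h^\star|\ge q/8$, its integrand is bounded. Elsewhere, $P+Q\le2e^{q_j/8}P_j$ on $\{q=q_j\}$, and
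$$\mathbb E_{P_j}\big[q_je^{q_j/8}1_{\{q_j>20p\}}\big]\le16\cdot2^{p/2}e^{-5p/4}.$$
Evaluation on fold 5 and the penalty add $O(m^{-1/2})$.

This proves (a) outside the range (3). For $p<p_0$, parts (b) and (c) follow from (a). For $m<p^{1.98}$ they are trivial. From now on assume (3).

**Step 2: Gaussian data pass the screening.** Fix a realization of fold 1 satisfying Lemma 3.2. Call $x\in\mathcal B$ *regular* if

- $|\tilde h(x)-\bar h(x)|\le t$ and $\tilde K(x,x)\le5p^2$, and
- in case $x\in\mathcal B_0$, also $|\bar h(x)-h^\star(x)|\le\sigma p^{-1/5}$ and $x\notin\mathcal A\setminus\mathcal G^\circ$.

The irregular points of $\mathcal B$ have expected $(P+Q)$-mass $O(m^{-3})$. This follows from (8), Lemma 2.2(i), Lemma 3.2, and a union bound over the $2m$ observations of fold 3.

For both choices of $\omega$ we have $\sigma p^{-1/5}\le1/\omega$. A regular point is of one of three kinds.

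- If $x\notin\mathcal B_0$, then $|\tilde h-h^\star|\lesssim p^{0.02}$ while $|h^\star|>p^{0.03}$. So $x\notin\mathcal A$ and $f=\operatorname{sign}h^\star$.
- If $x\in\mathcal B_0\setminus\mathcal A$, then $|\tilde h|>t$, so $f=\operatorname{sign}\bar h$. This differs from $\operatorname{sign}h^\star$ only if $|h^\star|\le1/\omega$.
- If $x\in\mathcal A$, then $x\in\mathcal G^\circ$ and $|h^\star|\le3t$. By (4), $|s(\omega\bar h)-\operatorname{sign}h^\star|\lesssim(1+\omega|h^\star|)^{-3}$.

Outside $\mathcal B$, wrong labels have $|\nu|$-mass at most $m^{-3}$, by Lemma 3.2(i). Indeed, $|\nu|\le P$ where the label $-1$ is wrong, and $|\nu|\le Q$ where the label $+1$ is wrong.

**Step 3: A bound for both statistics.** Write $\mathcal R=\int_{\mathcal G^\circ}H_x(\bar h(x))\,d(P+Q)$. Step 2, together with (5), (11) and (14), gives
$$
\mathbb E(\mathrm{TV}-\theta)\lesssim C_0\omega^{-(1+\gamma)}+\beta\,\mathbb Ew+\mathbb E\mathcal R+m^{-3},
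$$
$$
\mathbb Ew\lesssim C_0t^{1+\gamma}+m^{-3},\qquad\mathbb E\pi+\mathbb E\widehat\pi\lesssim C_0t^\gamma+m^{-3}.
$$
Since $\Lambda^2/\sqrt m=\Lambda^2\sigma/p\le\beta t$, the square roots in (6) and in the penalty have expectation $O(m^{-1/2}+\beta C_0t^{1+\gamma})$. For both statistics $\omega t\le p^{0.02}$, so $\beta t^{1+\gamma}\le\omega^{-(1+\gamma)}$. Lemma 2.2 now yields
$$
\mathbb E\min(1,|T-\mathrm{TV}|)\lesssim m^{-1/2}+C_0\omega^{-(1+\gamma)}+\beta\Gamma+\mathbb E\mathcal R. \tag{15}
$$

**Step 4: The two choices of parameters.** For $T_1$, we have $\mathcal R\le2\Gamma=2/m$ and $\omega^{-2}\asymp d/(n\log d)$. So (15) is the bound in (b). It implies the bound in (a), and also the bound in (c) when $\sigma\le1$.

For (c) with $\sigma>1$, use $T_2$. If its degree is below 2, then $r_{n,d}\gtrsim1$ and there is nothing to prove. Otherwise, assume that fold 1 also satisfies Lemma 3.3.

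On $\mathcal G^\circ$ we have $|\bar h|\le2t$, so truncating $g_0$ to $[-2t,2t]$ does not increase its distance from $\bar h$. At regular points of $\mathcal G^\circ$, therefore, $|\bar h-h_0|\le1+|h^\star-g_0|$. For $c_*$ small,
$$
\mathbb E\mathcal R\le\frac{(C\omega\sqrt k)^k}{k!}+C\Gamma m^{-3}\le(Cec_*)^k+C\Gamma m^{-3}\lesssim\frac1k.
$$
Also $\beta\Gamma=p^{-0.03}\lesssim1/k$, and $\omega^{-2}\asymp1/k\asymp\log(1+d/n)/\log d$. So (15) is the bound in (c).

**Step 5: Taking the maximum.** Taking the maximum can only reduce underestimation. Its overestimation is at most the sum of those of the three statistics.

For $T_0$ the expected overestimation is $O(m^{-1/2})$. For $T_1$ with $\sigma\le1$, it is covered by Step 4. If $\sigma>1$, Lemma 2.2 bounds it by $O(p^{-0.08})$ for both $T_1$ and $T_2$, whatever $P$ and $Q$ are. In that case each claimed bound is at least of order $1/\log d$. ∎

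### B.3 Proof of Theorem 3.5

Put $a=8/C_0\le1/2$ and $Q=N(0,I)$. The symbols $k$ and $\omega$ are redefined in this proof. Limits are taken as $p\to\infty$, uniformly in $n$ and $a$.

**Step 1: A family of Gaussian pairs.** Let $r=\lfloor(p-1)/2\rfloor$, and write $x=(x_0,y,z,\dots)$ with $y,z\in\mathbb R^r$. For an orthogonal $r\times r$ matrix $U$ and $0\le b\le a$, define
$$
g_U=\frac{y^TUz}{\sqrt r},\qquad h_U=ax_0+bg_U-\psi,\qquad P_U=e^{h_U}Q,
$$
where
$$\psi=\frac{a^2}2-\frac r2\log(1-b^2/r)\le\frac32a^2.$$
Under $Q$, the variable $g_U$ has mean zero, variance one and characteristic function $\varphi(u)=(1+u^2/r)^{-r/2}$. The law $P_U$ is Gaussian. The distance $\tau=\mathrm{TV}(P_U,Q)$ does not depend on $U$, and Pinsker's inequality gives $\tau\le\sqrt{\psi/2}\le1/2$.

If $|\eta-\frac12|\le u\le\frac14$, then $|h_U|\le\min(5u,\log3)$, and $(P_U+Q)/2\le2Q$ on this set. Under $Q$, the density of $h_U$ is at most $1/(a\sqrt{2\pi})$. The set therefore has mass at most $8u/a$. Hence $(P_U,Q)\in\Theta(C_0)$.

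The case $b=0$ is the pair $(N(ae_0,I),Q)$, which belongs to $\Theta(C_0)$ in every dimension. Lower its mean by $(1-\alpha)\min(a,n^{-1/2})$. This lowers the distance by a comparable amount, and changes the law of the sample by at most $(1-\alpha)/2$ in total variation. Validity at the second pair gives the lower bound $c\min(a,n^{-1/2})$.

This proves (a) whenever $a\log(1+d/(na^2))\lesssim n^{-1/2}$, and in particular for bounded $p$. From now on $p$ is large.

**Step 2: The sample does not locate $U$.** For a small absolute constant $c_1$, choose
$$
b=\min\Big\{a,\frac{c_1p}{64\sqrt n}\Big\},\qquad\rho=\max\Big\{p^{-0.1},\frac{b\sqrt n}{c_1p}\Big\}\le\frac1{64}.
$$
Draw $U$ from Haar measure, then $X_1,\dots,X_n$ from $P_U$. Given this sample, draw $U'$ independently from the posterior of $U$. Call $(U,U')$ *good* if $|\operatorname{tr}U^TU'|\le\rho r$.

If the sample were instead drawn from $N(ae_0,I)$, with $U'$ generated from it by the same rule, then $U'$ and $U$ would be independent. The likelihood ratio with respect to this reference law has second moment at most $(1-4b^2/r)^{-nr/2}\le e^{4nb^2}$. Cauchy–Schwarz, (F4) and $nb^2\le c_1^2\rho^2p^2$ give
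$$
e^{nb^2}\Pr(\text{not good})\le C\exp(3nb^2-c\rho^2r^2)\to0. \tag{16}
$$

**Step 3: Proof of (b).** For a good pair, $\mathbb E_Q(g_U-g_{U'})^2\ge1$. By (F1) and the Paley–Zygmund and Chebyshev inequalities, a set of $(y,z)$ of probability at least $c$ satisfies $|g_U-g_{U'}|\ge1/2$ and $|g_U|,|g_{U'}|\le C$.

For such $(y,z)$, the zeros of $h_U$ and $h_{U'}$ in $x_0$ are bounded and at least $b/(2a)$ apart. On the middle third between them, the two functions have opposite signs and moduli at least $b/6$. By (2), the losses of any classifier at $U$ and at $U'$ sum to at least $cb^2/a$.

Given the data, $U$ and $U'$ have the same law. By (16), the average loss is at least of order $b^2/a\asymp\min\{a,d/(na)\}$. This proves (b).

**Step 4: A non-Gaussian perturbation of $Q$.** If $b<p^{-10}a$, then $d/(na)\lesssim n^{-1/2}$ and Step 1 proves (a). So assume $b\ge p^{-10}a$. Put
$$
k=\Big\lceil\frac{6\log p}{\log(1/\rho)}\Big\rceil,\qquad\omega=10\sqrt k,\qquad\delta=\frac b\omega,\qquad u_j=\frac j{\sqrt k}\quad(0\le j\le k).
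$$
Let $l_j$ be the Lagrange basis polynomials for the nodes $u_j$, and define
$$
\lambda_j=l_j(\omega)\frac{\varphi(\omega)}{\varphi(u_j)},\qquad\Psi(g)=e^{i\omega g}-\sum_{j=0}^k\lambda_je^{iu_jg},\qquad
\zeta_U=\frac\delta4\operatorname{Im}\big\{e^{i(ax_0-\psi)/\delta}\Psi(g_U)\big\}.
$$
We have $\sum_j|l_j(\omega)|\le(2\omega\sqrt k)^k/k!\le e^{4k}$. Also $\varphi(\omega)\le2e^{-50k}$ and $\varphi(u_j)\ge e^{-k/2}$. Thus
$$
\sum_j|\lambda_j|\le e^{-40k}\le0.03\,\delta/a. \tag{17}
$$
The last inequality is immediate if $b=a$. If $b<a$, it holds because $\rho=1/64$, so that $k\ge\log p$.

Since $\sum_jl_j=1$, we have $\mathbb E_Q\Psi(g_U)=0$. Also $|\zeta_U|\le\delta<1$. Hence $Q_U=(1+\zeta_U)Q$ is a probability measure.

**Step 5: The perturbation lowers the distance.** Write $h=h_U$. By (17), $\zeta_U$ is within $0.03\delta^2/(4a)$ of $\frac\delta4\sin(h/\delta)$. The latter is at most $|e^h-1|$ in modulus. Therefore
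$$
2\,\mathrm{TV}(P_U,Q_U)=\mathbb E_Q|e^h-1-\zeta_U|\le2\tau-\frac\delta4\mathbb E_Q\sin\frac{|h|}\delta+\frac{0.03\delta^2}{4a}.
$$
Let $v$ be the density of $h$ under $Q$. It is a mixture of normal densities of variance $a^2$, so $\|v''\|_1\le a^{-2}$. Jensen's inequality and $\psi,b\le a$ give $v(0)\ge e^{-1}/(a\sqrt{2\pi})$. Integrating by parts twice and using $\delta\le a/10$,
$$
\mathbb E_Q\sin\frac{|h|}\delta=\int_0^\infty\sin\frac u\delta\,\{v(u)+v(-u)\}\,du\ge2\delta v(0)-\delta^2\|v''\|_1\ge\frac{0.19\delta}a.
$$
Consequently, for every $U$,
$$
\mathrm{TV}(P_U,Q_U)\le\tau-\frac{\delta^2}{50a}. \tag{18}
$$

**Step 6: The perturbation cannot be detected.** Fix a good pair and a real $u'$ with $|u'|\le\omega$. Let $\mu_1,\dots,\mu_r\in[-1,1]$ be the eigenvalues of the symmetric part of $U^TU'$. Their average $\bar\mu$ satisfies $|\bar\mu|\le\rho$. Gaussian integration gives
$$
J(u):=\frac{\mathbb E_Qe^{iug_U+iu'g_{U'}}}{\varphi(u)}=\Big(1+\frac{u^2}r\Big)^{r/2}\prod_{j=1}^r\Big(1+\frac{u^2+u'^2+2uu'\mu_j}r\Big)^{-1/2}.
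$$
Put $\varrho=\omega/(4\rho)$, so that $\varrho^4/r\to0$. The function $J$ is analytic on a neighborhood of the disc $|u|\le\varrho$. On this disc,
$$\log J(u)=-u'^2/2-uu'\bar\mu+O(\varrho^4/r),$$
and hence $|J|\le2e^{\omega^2/4}$. By Hermite's formula for the interpolation error,
$$
\Big|J(\omega)-\sum_jl_j(\omega)J(u_j)\Big|=\Big|\frac1{2\pi i}\oint_{|u|=\varrho}\frac{J(u)}{u-\omega}\prod_{j=0}^k\frac{\omega-u_j}{u-u_j}\,du\Big|\le4e^{\omega^2/4}(8\rho)^{k+1}.
$$
Multiplying by $\varphi(\omega)\le2e^{-\omega^2/2}$ yields
$$
|\mathbb E_Q\Psi(g_U)e^{iu'g_{U'}}|\le(8\rho)^k\le\rho^{k/2}\le p^{-3}.
$$
The function $\Psi$ and its conjugate are combinations of exponentials with frequencies in $[-\omega,\omega]$, with total coefficient mass at most 2. Also $x_0$ is independent of $(y,z)$. Thus $|\mathbb E_Q\zeta_U\zeta_{U'}|\le\delta^2p^{-3}$ for good pairs.

Compare the experiments that draw $U$ from Haar measure and then sample from $(P_U,Q)$ or from $(P_U,Q_U)$. The $X$-sample has the same law in both. Given that sample, the $Y$-sample has law $Q^{\otimes n}$ in the first experiment, and the posterior mixture of $Q_U^{\otimes n}$ in the second. The chi-square divergence of the latter from the former satisfies
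$$
1+\mathbb E\chi^2=\mathbb E(1+\mathbb E_Q\zeta_U\zeta_{U'})^n\le\exp(n\delta^2p^{-3})+e^{n\delta^2}\Pr(\text{not good})\to1,
$$
by (16) and $n\delta^2\le nb^2\le p^2$. So the total variation distance between the two laws of the data tends to zero.

**Step 7: Proof of (a).** By validity and (18), $\widetilde{\mathrm{TV}}\le\tau-\delta^2/(50a)$ with probability at least $1-\alpha$ in the second experiment. The same event has probability at least $(1-\alpha)/2$ in the first, where the true distance is $\tau$. Hence
$$
\sup_{\Theta(C_0)}\mathbb E(\mathrm{TV}-\widetilde{\mathrm{TV}})_+\gtrsim\frac{\delta^2}a\asymp\frac{b^2\log(1/\rho)}{a\log p}.
$$
If $b<a$, the right side is of order $d/(na\log d)$. If $b=a$, then
$$\log(1/\rho)\gtrsim\min\{\log p,\ \log(1+d/(na^2))\}.$$
In both cases the bound is at least of order
$$a\min\Big\{1,\frac{\log(1+d/(na^2))}{\log d}\Big\}.$$
Combining this with Step 1 and substituting $a=8/C_0$ proves (a). ∎
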